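\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}

\title{Optimal Round Complexity of First-Order Meta-Learning\\ with Inexact Moreau Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of Moreau envelopes when every round samples $\tau$ tasks and solves their proximal problems to a fixed relative accuracy $\delta$. Mishchenko, Hanzely and Richt\'arik showed that this model contains First-Order MAML (FO-MAML) and proved unaccelerated convergence to a neighborhood of the solution. We determine the best possible rate in their model. Let $\alpha$ be the envelope parameter, $L$ the smoothness of the tasks, $\kappa$ the condition number, and $\eta=\alpha L\delta$. A momentum method with the same inner solver reduces the initial error by a constant factor every $O(\sqrt\kappa+\kappa/\tau+\eta^2\kappa)$ rounds, instead of $O(\kappa)$, and reaches a neighborhood of the same order. It converges for every $\eta<1$, which is sharp for this method, and it does not need the individual tasks to be strongly convex. We then prove a matching lower bound for all randomized methods, which covers the whole range of $\alpha$ in the earlier theorem. Together, the bounds show that inexactness replaces $1/\tau$ by $1/\tau+\eta^2$ and adds an error floor. In particular, full acceleration is possible exactly when $\tau\gtrsim\sqrt\kappa$ and $\eta\lesssim\kappa^{-1/4}$. We also correct the stepsize range of the earlier theorem.
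\end{abstract}

\section{Introduction}

Meta-learning looks for a model that can be adapted cheaply to each task in a family. One way to formalize this goal is to minimize the average of the Moreau envelopes of the task losses \citep{zhou}, an objective that is also used in personalized federated learning \citep{dinh,hanzely}. The envelopes inherit convexity and smoothness from the tasks. Their gradients, however, are defined through proximal problems, on which a practical method spends only a few steps.

\citet{mhr} analyzed this situation under the assumption that each proximal problem is solved to relative accuracy $\delta$. They observed that FO-MAML \citep{finn} is the case $\delta=\alpha L$. Their main result (Theorem~5 there) concerns $L$-smooth and $\mu$-strongly convex tasks with $\alpha\le 1/(\sqrt6L)$. For stepsize $\beta$, batch size $\tau$ and gradient variance $\sigma_*^2$ at the solution, it reads
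\begin{equation}\label{eq:old}
\E\|x^k-x^*\|^2\le\Bigl(1-\frac{\beta\mu}{12}\Bigr)^k\|x^0-x^*\|^2+\frac{6\sigma_*^2}{\mu}\Bigl(\frac\beta\tau+3\delta^2\alpha^2L\Bigr).
\end{equation}
The bound is stated for $\beta\le\tau/(4L)$. As we show in Section~\ref{sec:plain}, it can only hold for $\beta=O(1/L)$. Its linear phase therefore takes about $L/\mu$ rounds, whatever the batch size and the accuracy.

We ask how few rounds suffice with the same inner solver. Put
\[
\eta=\alpha L\delta,\qquad \omega=\frac1\tau+\eta^2,\qquad R=\|x^0-x^*\|,
\]
and let $\kappa\asymp L/\mu$ be the condition number. In the setting of \eqref{eq:old}, we show that the minimax squared error after $K$ rounds is, up to absolute constants, the smaller of $R^2$ and
\begin{equation}\label{eq:rate}
R^2\exp\Bigl(-\frac{\Theta(K)}{\sqrt\kappa+\omega\kappa}\Bigr)+\frac{\omega\sigma_*^2}{\mu^2K}+\frac{\eta^2\sigma_*^2}{\mu L}.
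\end{equation}
The upper bound is Theorem~\ref{th:upper}, and it holds under weaker assumptions than \eqref{eq:old}. The lower bound is Theorem~\ref{th:lower}. Our contribution is the dependence on $\eta$ in all three terms. The dependence on $\tau$ is the one familiar from exact minibatch methods.

\subsection{Related work}

\begin{table}[t]
\centering\small
\caption{Guarantees for an average of Moreau envelopes. The third column is the number of rounds in which the initial error shrinks by a constant factor. We omit absolute constants and, in the last row, a factor $(1-\eta)^{-2}$. The first row uses the corrected stepsize.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Reference & Restrictions & Linear phase & Lower bound in $\delta$\\
\midrule
\citet{mhr} & $\alpha L\le1/\sqrt6$, $\delta\le1$ & $L/\mu$ & no\\
\citet{li} & $\sigma_*=0$, $\delta^2<\mu/(4L)$ & $L/(\mu-4\delta^2L)$ & no\\
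\citet{ws21} & $\delta=0$ & $\sqrt\kappa+\kappa/\tau$ & --\\
\midrule
This work & $\eta=\alpha L\delta<1$ & $\sqrt\kappa+\kappa/\tau+\eta^2\kappa$ & yes, for $\alpha L\le1$\\
\bottomrule
\end{tabular}
\end{table}

The closest work is that of \citet{mhr}. We take from it the accuracy condition, the virtual iterate, and the use of Bregman divergences at that iterate. \citet{li} use the same accuracy condition for extrapolated FedProx under interpolation; see Table~\ref{tab:compare}. \citet{hanzely} give optimal methods and lower bounds for a model in which all clients keep local variables and the proximal problems can be solved as accurately as needed. \citet{asi} reduce the bias of envelope gradients by randomizing the inner accuracy, whereas here the accuracy is fixed. \citet{fallah} and \citet{chayti} analyze first-order meta-learning for other objectives.

Our algorithm is a variant of accelerated stochastic approximation \citep{lan}. For exact gradients, \citet{ws21} obtained the factor $\sqrt\kappa+\kappa/\tau$ under quadratic growth by restarting, together with nearly matching lower bounds. \citet{novoselov} study related minimax questions under interpolation. The idea of weakening momentum to limit the accumulation of oracle errors is due to \citet{dgn13,dgn14}, and \citet{dg} extended it to stochastic oracles. These three works assume a uniform bound on the error, which is not available here.

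Another line of work assumes a gradient error proportional to $\|\nabla F(x)\|$. In that model, \citet{kornilov} retain acceleration for relative errors $O(\kappa^{-1/2})$, \citet{gaucher} also allow an additive error, and \citet{vasin} prove lower bounds for a class of gradient methods. Our errors are proportional to the norms of the individual task gradients, which can be much larger than $\|\nabla F(x)\|$. They also have more structure, since each inexact gradient is an exact gradient at a known nearby point. Hence neither the upper nor the lower bounds of that literature apply directly.

Our main hard instance is a smoothed maximum of affine functions, in the tradition of \citet{ny} and \citet{gn}. We hide its directions at random, as do \citet{ws16}. The link between error accumulation and nonsmooth lower bounds goes back to \citet{dgn14}, who give a nonsmooth function an inexact smooth oracle. In our problem the tasks must really be smooth, and the solver may err only in proportion to their gradients.

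\section{Background and mathematical formulation}

\subsection{Notation and objective}

Given convex task losses $f_1,\dots,f_n\colon\R^d\to\R$ and $\alpha>0$, we consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad F_i(x)=\min_z\Bigl\{f_i(z)+\frac1{2\alpha}\|z-x\|^2\Bigr\}.
\end{equation}
The inner minimizer is denoted by $z_i(x)$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\begin{assumption}\label{as:main}
Each $f_i$ is convex and $L$-smooth. There are $x^*\in\R^d$ and $\mu_F>0$ such that $F(x)-F(x^*)\ge\frac{\mu_F}2\|x-x^*\|^2$ for all $x$.
\end{assumption}

We write
\[
L_F=\frac L{1+\alpha L},\qquad\kappa=\frac{L_F}{\mu_F},\qquad\sigma_*^2=\frac1n\sum_{i=1}^n\|\nabla F_i(x^*)\|^2 .
\]

\subsection{Formulation properties}

We use the following standard facts \citep[Chapters 5 and 6]{beck}. The map $z_i$ is nonexpansive, $F_i$ is convex and $L_F$-smooth, and
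\[
\nabla F_i(x)=\tfrac1\alpha(x-z_i(x))=\nabla f_i(z_i(x)),\qquad F_i^*=f_i^*+\tfrac\alpha2\|\cdot\|^2 ,
\]
where the star on a function denotes its convex conjugate. Conjugation turns the strong convexity and smoothness constants $(\mu,L)$ into $(1/L,1/\mu)$. Therefore $f_i\mapsto F_i$ is a \emph{bijection} from the $\mu$-strongly convex $L$-smooth functions onto the $\frac\mu{1+\alpha\mu}$-strongly convex $L_F$-smooth functions.

In particular, $\mu$-strongly convex $L$-smooth tasks satisfy Assumption~\ref{as:main} with $\mu_F=\mu/(1+\alpha\mu)$. If also $\alpha L\le1$, then $\mu_F$, $L_F$ and $\kappa$ are within a factor of two of $\mu$, $L$ and $L/\mu$.

\subsection{Inexact inner solutions}

\begin{definition}[\citealp{mhr}]
A point $z$ is $\delta$-accurate for task $i$ at $x$ if
\[
\bigl\|\tfrac1\alpha(x-z)-\nabla F_i(x)\bigr\|\le\delta\|\nabla F_i(x)\|,\quad\text{that is,}\quad\|z-z_i(x)\|\le\alpha\delta\|\nabla F_i(x)\|.
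\]
\end{definition}

In one \emph{round}, the method first chooses a point $x^k$. A batch $T_k$ of $\tau$ tasks is then drawn independently and uniformly, with replacement. Finally, an inner solver returns a $\delta$-accurate point $z_i^k$ for each $i\in T_k$. We assume nothing else about the solver. Our algorithms use only
\begin{equation}\label{eq:g}
g^k=\frac1\tau\sum_{i\in T_k}\nabla f_i(z_i^k).
\end{equation}
The method FO-MuML of \citet{mhr} is $x^{k+1}=x^k-\beta g^k$.

The map $z\mapsto x-\alpha\nabla f_i(z)$ is $\alpha L$-Lipschitz and fixes $z_i(x)$. Applying it $s$ times to $x$ thus gives $\delta=(\alpha L)^s$ and $\eta=(\alpha L)^{s+1}$. FO-MAML is the case $s=1$.

The next lemma describes accuracy in terms of the virtual iterate of \citet{mhr}. Part (a) serves the upper bounds and part (b) the lower bound.

\begin{lemma}\label{lem:virtual}
Let $y=z+\alpha\nabla f_i(z)$. Then $z=z_i(y)$ and $\nabla f_i(z)=\nabla F_i(y)$. Moreover:
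\begin{itemize}
\item[(a)] if $z$ is $\delta$-accurate at $x$, then $\|y-x\|\le\frac\eta{L_F}\|\nabla F_i(x)\|$;
\item[(b)] if $\alpha L\le1$ and $\|y-x\|\le\frac\eta{2L_F}\|\nabla F_i(x)\|$, then $z$ is $\delta$-accurate at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
The definition of $y$ is the optimality condition for $z=z_i(y)$. Since also $x=z_i(x)+\alpha\nabla f_i(z_i(x))$, we have
\[
\|z-z_i(x)\|\le\|y-x\|\le(1+\alpha L)\|z-z_i(x)\|.
\]
Both claims follow from $(1+\alpha L)\alpha\delta=\eta/L_F$.
\end{proof}

\section{How far can we go without momentum?}\label{sec:plain}

\subsection{Why the stepsize cannot grow with the batch}

Let $f_i(x)=\frac L2x^2$ for all $i$, so that $\mu=L$ and $\sigma_*=0$. FO-MAML becomes
\begin{equation}\label{eq:example}
x^{k+1}=\bigl(1-\beta L(1-\alpha L)\bigr)x^k.
\end{equation}
Take $\tau=16$, $\beta=\tau/(4L)$ and any $\alpha\le1/(\sqrt6L)$. The multiplier is below $-1$, so the iterates diverge, while \eqref{eq:old} predicts linear convergence. The proof of \eqref{eq:old} gains a factor $1/\tau$ from averaging the vectors $\nabla f_i(z_i^k)-\nabla F_i(x^*)$, but these vectors are not centered. Without that factor, the stepsize condition becomes $\beta\le1/(4L)$.

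\subsection{A sharper result for FO-MuML}

We first record what the original method achieves.

\begin{theorem}\label{th:plain}
Let Assumption~\ref{as:main} hold, and let $\alpha>0$ be arbitrary subject to $\eta<1$. Put $h=1-\eta$. For $0<\beta\le1/(2L_F)$, FO-MuML satisfies
\[
\E\|x^k-x^*\|^2\le(1-h\beta\mu_F)^k\|x^0-x^*\|^2+\frac{\sigma_*^2}{h\mu_F}\Bigl(\frac{2\beta}\tau+\frac{\eta^2}{hL_F}\Bigr).
\]
\end{theorem}

Under the assumptions of \eqref{eq:old}, with $\delta\le1$, the right-hand side is at most
\[
(1-0.4\beta\mu)^k\|x^0-x^*\|^2+\frac{\sigma_*^2}\mu\Bigl(\frac{5\beta}\tau+6\delta^2\alpha^2L\Bigr),
\]
which improves each constant in \eqref{eq:old}.

The condition $\eta<1$ cannot be relaxed. If $\eta\ge1$, then $z=0$ is $\delta$-accurate at every $x$ in the example above, and it gives $g^k=0$. For FO-MAML the condition reads $\alpha L<1$, and \eqref{eq:example} shows that this is sharp as well.

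\section{Optimal theory}

\subsection{Inexactness limits the useful momentum}

By Lemma~\ref{lem:virtual}, the vector $g_i=\nabla f_i(z_i^k)$ is an exact gradient of $F_i$ near $x^k$. It therefore defines a global lower model:
\[
F_i(u)\ge F_i(x^k)+\ip{g_i}{u-x^k}-\frac{\eta^2}{2L_F}\|\nabla F_i(x^k)\|^2\qquad\text{for all }u.
\]
On average over the tasks, the last term is $O\bigl(\eta^2(F(x^k)-F(x^*))+\eta^2\sigma_*^2/L_F\bigr)$. In the analysis of a method with momentum $1-t$, each round frees a fraction $t$ of the function gap. This absorbs the first part of the error when $t\gtrsim\eta^2$. Sampling similarly requires $t\gtrsim1/\tau$.

The second part of the error is amplified by $1/t$. We therefore reduce the momentum together with the stepsize. Algorithm~\ref{alg:main} does so through the rule $t_k=\min\{1,\gamma/\beta_k\}$. It coincides with FO-MuML when all stepsizes are at most $\gamma$, and it stores no task-specific variables.

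\begin{algorithm}[t]
\caption{Accelerated FO-MuML (accelerated FO-MAML if $z_i^k=x^k-\alpha\nabla f_i(x^k)$)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, stepsizes $\beta_0,\dots,\beta_{K-1}$
\STATE $v^0=w^0=x^0$, \quad $h=1-\eta$, \quad $\gamma=h/(40L_F)$
\FOR{$k=0,\dots,K-1$}
\STATE $t_k=\min\{1,\gamma/\beta_k\}$, \quad $q_k=h\mu_F\beta_k/16$
\STATE $\tilde v^k=(1-q_k)v^k+q_kw^k$
\STATE $x^k=(1-t_k)w^k+t_k\tilde v^k$
\STATE Run one round at $x^k$ and form $g^k$ by \eqref{eq:g}
\STATE $v^{k+1}=\tilde v^k-\beta_kg^k$
\STATE $w^{k+1}=(1-t_k)w^k+t_kv^{k+1}$
\ENDFOR
\STATE \textbf{Output:} $v^K$
\end{algorithmic}
\end{algorithm}

\subsection{What can an inexact solver hide?}

The solver may move the point at which $F_i$ is differentiated by about $\eta\|\nabla F_i\|/L_F$. Suppose that $F_i$ contains a smoothed maximum of affine pieces with slopes of size $M$. Smoothing acts at scale $M/L_F$. So if $\eta\|\nabla F_i\|\gtrsim M$, the solver can undo the smoothing and reveal only one new piece per round. The method then needs about $M^2/(\mu_FR)^2$ rounds, as it would for a nonsmooth problem.

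We can always arrange $\|\nabla F_i\|\gtrsim\sigma_*$, and this gives the second term of \eqref{eq:rate}. Even when $\sigma_*=0$, giving every task its own private coordinates lets us arrange $\|\nabla F_i\|\gtrsim\sqrt{\mu_FL_F}\,R$. This forces $\eta^2\kappa$ rounds. Nesting the construction at geometrically decreasing scales gives the first term.

\subsection{Main results}

\begin{theorem}[Upper bound]\label{th:upper}
Let Assumption~\ref{as:main} hold, and let $\alpha>0$ be arbitrary subject to $\eta<1$. Put
\[
h=1-\eta,\qquad\omega=\frac1\tau+\eta^2,\qquad H=\frac{640}{h^2}\min\{\kappa,\ \sqrt\kappa+4\omega\kappa\}.
\]
For $K\ge H$, run Algorithm~\ref{alg:main} with
\[
\beta_k=\min\Bigl\{\gamma\Bigl(1+\frac{hk}{16}\Bigr),\ \hat\beta_k\Bigr\},\qquad\hat\beta_k=\frac{32}{h\mu_F\bigl(2H+(k-\lfloor K/2\rfloor)_+\bigr)}.
\]
Then, for an absolute constant $C$,
\[
\E\|v^K-x^*\|^2\le2e^{-K/(2H)}\|x^0-x^*\|^2+\frac{C\omega\sigma_*^2}{h^4\mu_F^2K}+\frac{72\eta^2\sigma_*^2}{h^2\mu_FL_F}.
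\]
\end{theorem}

For $K<H$, the starting point already satisfies this bound. The schedule uses neither $\sigma_*$ nor $\|x^0-x^*\|$. After its warm-up, it follows the constant-then-decreasing pattern of \citet{stich}. For $\eta\le1/2$, the largest stepsize is of order $\min\{\tau,\eta^{-2},\sqrt\kappa\}/L_F$. With momentum, the stepsize can thus grow linearly in $\tau$, up to $\tau\approx\min\{\eta^{-2},\sqrt\kappa\}$.

For the lower bound we let the method see more than $g^k$. A \emph{$K$-round method} knows all parameters and may be randomized. In each round it observes $i$, $z_i^k$, $f_i(z_i^k)$ and $\nabla f_i(z_i^k)$ for every $i\in T_k$. Its queries and its output $\hat x$ are arbitrary measurable functions of the past.

\begin{theorem}[Lower bound]\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $\alpha L\le1$, $0<\delta\le1$, $\mu_F=\mu/(1+\alpha\mu)$ and $\kappa\ge400$. Let $R>0$, $\sigma\ge0$ and $\tau,K\ge1$. For every $K$-round method, there exist $n$, $d$, a $\delta$-accurate solver, and $\mu$-strongly convex $L$-smooth tasks with $\|x^0-x^*\|\le R$ and $\sigma_*\le\sigma$, such that
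\[
\E\|\hat x-x^*\|^2\ge c\min\Bigl\{R^2,\ R^2\exp\Bigl(-\frac{CK}{\sqrt\kappa+\omega\kappa}\Bigr)+\frac{\omega\sigma^2}{\mu_F^2K}+\frac{\eta^2\sigma^2}{\mu_FL_F}\Bigr\}.
\]
\end{theorem}

Solving both bounds for $K$ gives the round complexity.

\begin{corollary}\label{cor:complexity}
In the setting of Theorem~\ref{th:lower}, let $\eta\le1/2$ and $\varepsilon_0=\eta^2\sigma^2/(\mu L)$. There are absolute constants $c',C'>0$ such that the following holds for $0<\varepsilon\le c'R^2$. If $\varepsilon<c'\varepsilon_0$, no number of rounds guarantees $\E\|\hat x-x^*\|^2\le\varepsilon$. If $\varepsilon\ge C'\varepsilon_0$, the least number of rounds that guarantees it is
\[
\Theta\Bigl(\Bigl(\sqrt\kappa+\frac\kappa\tau+\eta^2\kappa\Bigr)\log\frac{R^2}\varepsilon+\Bigl(\frac1\tau+\eta^2\Bigr)\frac{\sigma^2}{\mu^2\varepsilon}\Bigr).
\]
\end{corollary}

The corollary covers all $\alpha\le1/(\sqrt6L)$ and $0<\delta\le1$. Since $\eta^2\sigma^2/(\mu^2\varepsilon)\le L/\mu$ for $\varepsilon\ge\varepsilon_0$, this complexity is never worse in order than that of the corrected bound \eqref{eq:old}. It can be smaller by a factor of order $\sqrt\kappa$. We note three consequences.

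\begin{itemize}
\item Batches larger than $\eta^{-2}$ save at most a constant factor in rounds.
\item The linear phase is fully accelerated if and only if $\tau\gtrsim\sqrt\kappa$ and $\eta\lesssim\kappa^{-1/4}$. With $s$ inner steps, the latter condition holds when $(\alpha L)^{s+1}\le\kappa^{-1/4}$. For FO-MAML, $\alpha L\le\kappa^{-1/8}$ suffices.
\item Reaching an error of order $\varepsilon_0$ takes $\Omega(\kappa)$ rounds for every batch size. So FO-MuML converges to a neighborhood of optimal order, and a polynomial speedup is possible only for errors well above that level.
\end{itemize}

\section{Conclusion}

We determined the minimax rate for meta-learning with Moreau envelopes when the inner problems are solved to a fixed relative accuracy. One momentum method attains it, with no more gradient evaluations per round than FO-MuML. We did not optimize the absolute constants.

The lower bound concerns the worst $\delta$-accurate solver, and it uses many tasks in high dimension. It does not rule out better rates for one particular inner solver, or for a small set of tasks that are revisited often. We also do not claim that Theorem~\ref{th:upper} is optimal when $\alpha L>1$, or in its dependence on $1-\eta$.

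\appendix

\section{Table of notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\eta=\alpha L\delta$, \ $h=1-\eta$ & relative gradient error and its margin\\
$\omega=1/\tau+\eta^2$ & inverse of the effective batch size\\
$\Delta(x)=F(x)-F(x^*)$ & function gap\\
$S(x)=\frac1n\sum_i\|\nabla F_i(x)\|^2$ & second moment of the task gradients\\
$D_i(u,y)=F_i(u)-F_i(y)-\ip{\nabla F_i(y)}{u-y}$ & Bregman divergence of $F_i$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Basic facts}

Since $F_i$ is convex and $L_F$-smooth,
\begin{equation}\label{eq:bregman}
\frac1{2L_F}\|\nabla F_i(u)-\nabla F_i(y)\|^2\le D_i(u,y)\le\frac{L_F}2\|u-y\|^2.
\end{equation}
By the triangle inequality, $\sqrt S$ is $L_F$-Lipschitz. The average of $D_i(x,x^*)$ over $i$ is $\Delta(x)$, so \eqref{eq:bregman} and Young's inequality give
\begin{equation}\label{eq:S}
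S(x)\le\frac{2L_F\Delta(x)}{1-\zeta}+\frac{\sigma_*^2}\zeta\qquad\text{for all }\zeta\in(0,1).
\end{equation}

Consider a round at $x$ with batch $T$. Let $y_i$ be the virtual iterates, $g_i=\nabla F_i(y_i)$, and $g=\frac1\tau\sum_{i\in T}g_i$. Lemma~\ref{lem:virtual}(a) gives $\|g_i-\nabla F_i(x)\|\le\eta\|\nabla F_i(x)\|$. The exact batch gradient has variance at most $S(x)/\tau$. For $\eta\le1$, Jensen's inequality therefore yields
\begin{equation}\label{eq:moments}
\E\|g\|^2\le4S(x),\qquad\E\|g-\nabla F(x)\|^2\le2\eta^2S(x)+\frac2\tau S(x)=2\omega S(x).
\end{equation}
Finally, Lemma~\ref{lem:virtual}(a) and \eqref{eq:bregman} give, for every $u$,
\begin{align}
\ip{g_i}{x-u}&=F_i(x)-F_i(u)+D_i(u,y_i)-D_i(x,y_i)\notag\\
&\ge F_i(x)-F_i(u)+D_i(u,y_i)-\frac{\eta^2}{2L_F}\|\nabla F_i(x)\|^2.\label{eq:model}
\end{align}

\subsection{Proof of Theorem~\ref{th:plain}}

Condition on the past and write $x=x^k$. By \eqref{eq:bregman},
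\[
\|g\|^2\le\frac{4L_F}\tau\sum_{i\in T}D_i(x^*,y_i)+2\Bigl\|\frac1\tau\sum_{i\in T}\nabla F_i(x^*)\Bigr\|^2,
\]
and the last term has expectation $2\sigma_*^2/\tau$. Expand $\|x-\beta g-x^*\|^2$ and apply \eqref{eq:model} with $u=x^*$. The average of the $D_i(x^*,y_i)$ receives the coefficient $4\beta^2L_F-2\beta\le0$. Hence
\begin{align*}
\E\|x^{k+1}-x^*\|^2&\le\|x-x^*\|^2-2\beta\Delta(x)+\frac{\beta\eta^2}{L_F}S(x)+\frac{2\beta^2\sigma_*^2}\tau\\
&\le\|x-x^*\|^2-2h\beta\Delta(x)+\beta\sigma_*^2\Bigl(\frac{\eta^2}{hL_F}+\frac{2\beta}\tau\Bigr).
\end{align*}
The second step uses \eqref{eq:S} with $\zeta=h$, and is trivial if $\eta=0$. Now use $2\Delta(x)\ge\mu_F\|x-x^*\|^2$ and unroll the recursion.\qed

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{lemma}\label{lem:step}
Fix $x,u\in\R^d$ and $0<a<1/(2L_F)$. Let $g$ come from a round at $x$, and put $w^+=x-ag$. Then
\[
\E\bigl[\|w^+-u\|^2+2a(F(w^+)-F(u))\bigr]\le\|x-u\|^2+\frac{a\nu}{L_F}\E S(w^+),\qquad\nu=\frac{\eta^2+4aL_F\omega}{(1-2aL_F)^2}.
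\]
\end{lemma}

\begin{proof}
By \eqref{eq:model},
\[
\E\|w^+-u\|^2\le\|x-u\|^2-2a(F(x)-F(u))+\frac{a\eta^2}{L_F}S(x)+a^2\E\|g\|^2.
\]
Let $G=\nabla F(x)$. Smoothness and the bound $aL_F\|g\|^2\le\|G\|^2+\|g-G\|^2$ give
\[
2a(F(w^+)-F(x))+a^2\|g\|^2\le a^2\bigl(\|g-G\|^2-\|G\|^2+aL_F\|g\|^2\bigr)\le2a^2\|g-G\|^2.
\]
Add the two inequalities and use \eqref{eq:moments}. This proves the claim with the error term $\frac a{L_F}(\eta^2+4aL_F\omega)S(x)$.

Next, $\sqrt{S(x)}\le\sqrt{S(w^+)}+aL_F\|g\|$. Minkowski's inequality and \eqref{eq:moments} turn this into $(1-2aL_F)\sqrt{S(x)}\le\sqrt{\E S(w^+)}$, which completes the proof.
\end{proof}

\paragraph{Step 1: parameters.}
Put $K_0=\lfloor K/2\rfloor$ and $\bar t=\min\{1,\kappa^{-1/2}+4\omega\}$. Then $H=640\kappa\bar t/h^2\ge640\sqrt\kappa/h^2$, and
\[
\beta_k\le\hat\beta_0=\gamma/\bar t\le\gamma\sqrt\kappa .
\]
Fix $k$, drop the index, and set $a=t\beta$. We have $aL_F\le\gamma L_F=h/40$, and either $t=1$ or $t\ge4\omega$. In both cases $\eta^2/t\le(1-h/2)^2$ and $\omega/t\le2$. Consequently
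\begin{equation}\label{eq:nu}
\frac\nu t\le\frac{(1-h/2)^2+h/5}{(1-h/20)^2}\le\Bigl(1-\frac h4\Bigr)^2.
\end{equation}
The last step holds because
\[
(1-\tfrac h4)^2(1-\tfrac h{20})^2\ge(1-\tfrac h4)^2-\tfrac h{10}\ge(1-\tfrac h2)^2+\tfrac{5h}{16}-\tfrac h{10}.
\]

\paragraph{Step 2: one round.}
Condition on the past. The algorithm has $w^{k+1}=x^k-ag^k$. For $u=(1-t)w^k+tx^*$,
\[
w^{k+1}-u=t(v^{k+1}-x^*),\qquad x^k-u=t(\tilde v^k-x^*),\qquad\Delta(u)\le(1-t)\Delta(w^k).
\]
Apply Lemma~\ref{lem:step} and divide by $t^2$. With $B=\beta/t$, we get
\[
\E\bigl[\|v^{k+1}-x^*\|^2+2B\Delta(w^{k+1})\bigr]\le\|\tilde v^k-x^*\|^2+2(B-\beta)\Delta(w^k)+\frac{B\nu}{L_F}\E S(w^{k+1}).
\]
By \eqref{eq:nu} and \eqref{eq:S} with $\zeta=h/4$, the last term is at most
\[
2\beta(1-h/4)\E\Delta(w^{k+1})+N,\qquad N=\frac{4B\nu\sigma_*^2}{hL_F}.
\]
Convexity of the squared norm and Assumption~\ref{as:main} give
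\[
\|\tilde v^k-x^*\|^2\le(1-q)\|v^k-x^*\|^2+\frac{h\beta}8\Delta(w^k).
\]
Define the increasing function $W(\beta)=2\beta(\beta/\gamma-1)_++h\beta/4$, so that $W(\beta)=2(B-\beta)+h\beta/4$. We have shown that
\begin{equation}\label{eq:onestep}
\E\Bigl[\|v^{k+1}-x^*\|^2+\bigl(W(\beta)+\tfrac{h\beta}4\bigr)\Delta(w^{k+1})\Bigr]\le(1-q)\|v^k-x^*\|^2+\bigl(W(\beta)-\tfrac{h\beta}8\bigr)\Delta(w^k)+N.
\end{equation}

\paragraph{Step 3: a Lyapunov function.}
We make three estimates in \eqref{eq:onestep}.

First, $\beta\le\gamma\sqrt\kappa$ implies $\mu_FW(\beta)\le3\gamma L_F\le2$. Hence $W(\beta)-h\beta/8\le(1-q)W(\beta)$.

Second, $W(\beta_{k+1})\le W(\beta_k)+h\beta_k/4$. This is clear if $\beta_{k+1}\le\beta_k$. Otherwise, since $\hat\beta_k$ is nonincreasing, $\beta_k$ equals the first entry of its minimum. Then $\gamma\le\beta_k<\beta_{k+1}\le\beta_k+h\gamma/16$, and
\[
W(\beta_{k+1})-W(\beta_k)=(\beta_{k+1}-\beta_k)\Bigl(\frac{2(\beta_k+\beta_{k+1})}\gamma-2+\frac h4\Bigr)\le\frac{h\gamma}{16}\cdot\frac{4\beta_k}\gamma .
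\]

Third, we have $(1-2aL_F)^{-2}\le9/8$, $Ba=\beta^2$ and $B\le\beta+40L_F\beta^2/h$. Thus $B\nu\le\frac98(\beta\eta^2+44L_F\omega\beta^2/h)$, and
\[
N\le q(A_0+A_1\beta),\qquad A_0=\frac{72\eta^2\sigma_*^2}{h^2\mu_FL_F},\qquad A_1=\frac{3168\,\omega\sigma_*^2}{h^3\mu_F}.
\]
It follows that $\Psi_k=\E[\|v^k-x^*\|^2+W(\beta_k)\Delta(w^k)]$ satisfies
\begin{equation}\label{eq:rec}
\Psi_{k+1}\le(1-q_k)\Psi_k+q_k(A_0+A_1\beta_k).
\end{equation}

\paragraph{Step 4: solving the recursion.}
If $k\ge H/40$, then $hk/16\ge\sqrt\kappa$, and so $\beta_k=\hat\beta_k$. This covers all $k\ge K_0$, because $K\ge H\ge640$. We claim that
\[
\Psi_k\le\Psi_0\prod_{j<k}(1-q_j)+A_0+2A_1\hat\beta_k .
\]
By \eqref{eq:rec} and induction, it suffices to check that $2(1-q_k)\hat\beta_k+q_k\beta_k\le2\hat\beta_{k+1}$. For $k<K_0$ this holds because $\beta_k\le\hat\beta_k=\hat\beta_{k+1}$. For $k\ge K_0$, put $r=2H+k-K_0$. Then $q_k=2/r$, and the inequality becomes $1-1/r\le r/(r+1)$, which is true.

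Since $q_j=1/H$ for $H/40\le j\le K_0$, the product at $k=K$ is at most $1.1e^{-K/(2H)}$. Since $\beta_0=\gamma$, we have $\Psi_0\le(1+h\gamma L_F/8)\|x^0-x^*\|^2\le1.01\|x^0-x^*\|^2$. Finally, $\hat\beta_K\le64/(h\mu_FK)$. This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{th:lower}}

We take $x^0=0$ and number the rounds $1,\dots,K$. By the bijection of Section~2.2, it suffices to construct $\mu_F$-strongly convex, $L_F$-smooth functions $F_i$. We describe a solver by its virtual iterate $y$. With $G=\nabla F_i(y)$, the method then observes
\begin{equation}\label{eq:answer}
\bigl(z,\ f_i(z),\ \nabla f_i(z)\bigr)=\bigl(y-\alpha G,\ F_i(y)-\tfrac\alpha2\|G\|^2,\ G\bigr).
\end{equation}

Fix a method, and let $\mathcal E$ be the supremum of $\E\|\hat x-x^*\|^2$ over the instances and solvers allowed in the theorem. The average error over any random choice of such an instance is a lower bound on $\mathcal E$. Lemmas~\ref{lem:chain} and~\ref{lem:floor} give the terms that involve $\eta$. Lemma~\ref{lem:sampling} gives the sampling terms.

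\begin{lemma}\label{lem:chain}
Let $0<r\le R$, and let the integer $m\ge1$ satisfy at least one of
\[
\text{(i) }\ m\le\frac{\sqrt\kappa}{20},\qquad\text{(ii) }\ m\le\frac{\eta^2\kappa}{51200},\qquad\text{(iii) }\ m\le\frac{\eta^2\sigma^2}{6400\mu_F^2r^2}.
\]
Then $\mathcal E\ge\frac{r^2}4\,4^{-\lceil K/m\rceil}$.
\end{lemma}

\begin{proof}
\emph{The tasks.} Let $n\ge2$; it will be chosen large at the end. Take a space with orthonormal basis
\[
\{e_{j,a}:1\le j\le K+1,\ 1\le a\le n\}\ \cup\ \{e'_{i,l}:1\le i\le n,\ 0\le l\le K\}.
\]
Independently for each $j$, draw $u_j$ uniformly from $\{e_{j,1},\dots,e_{j,n}\}$. For $1\le j\le K$, define the level $l(j)=\lceil j/m\rceil$, the scale $r_j=2^{-l(j)}r$, and
\[
b_j=\frac{r_j}{\sqrt m},\qquad M_j=5\mu_F\sqrt m\,r_j,\qquad\Gamma_j=r_j\sqrt{\frac{\mu_FL_F}8},\qquad c_j=\mu_Fr_j^2\Bigl(1+l(j)-\frac jm\Bigr).
\]
Put $b_{K+1}=r_K$ and $\bar x=\sum_{j=1}^{K+1}b_ju_j$. For $j\le K$,
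\begin{equation}\label{eq:tails}
\mu_Fr_j^2\le c_j\le2\mu_Fr_j^2,\qquad\sum_{j'\ge j}b_{j'}^2\le\tfrac43r_j^2+r_K^2\le\tfrac73r_j^2 .
\end{equation}
In particular, $\|\bar x\|\le r$. Define the affine functions
\begin{align*}
p_{i,j}(x)&=c_j-\mu_F\sum_{j'<j}b_{j'}\ip{u_{j'}}x-M_j\ip{u_j}x+\Gamma_j\ip{e'_{i,l(j)}}x\qquad(j\le K),\\
p_{i,K+1}(x)&=-\mu_F\ip{\bar x}x .
\end{align*}
Let $\lambda=2/L_F$ and $o_i=e'_{i,0}-\frac1n\sum_{i'}e'_{i',0}$. For $1\le k\le K+1$, set
\begin{equation}\label{eq:hard}
F_i^k(x)=\frac{\mu_F}2\|x\|^2+\sigma\ip{o_i}x+\min_w\Bigl\{\max_{j\le k}p_{i,j}(w)+\frac1{2\lambda}\|w-x\|^2\Bigr\}.
\end{equation}
These functions are $\mu_F$-strongly convex and $(\mu_F+L_F/2)$-smooth, hence $L_F$-smooth. Our instance is $F_i=F_i^{K+1}$. The truncation $F_i^k$ does not depend on $u_{k+1},\dots,u_{K+1}$.

\medskip\noindent
\emph{The solution.} Let $\chi=1+\lambda\mu_F$. By \eqref{eq:tails}, for $j\le K$,
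\[
p_{i,j}(\chi\bar x)-p_{i,K+1}(\chi\bar x)=c_j+\chi\Bigl(\mu_F\sum_{j'\ge j}b_{j'}^2-M_jb_j\Bigr)\le\mu_Fr_j^2\bigl(2-\tfrac83\chi\bigr)<0.
\]
So the full maximum has gradient $-\mu_F\bar x$ at $\chi\bar x$. It follows that $w=\chi\bar x$ solves the inner problem in \eqref{eq:hard} for $x=\bar x$ and $k=K+1$, and that $\nabla F_i(\bar x)=\sigma o_i$. Since $\sum_io_i=0$ and $\|o_i\|\le1$, we get $x^*=\bar x$ and $\sigma_*\le\sigma$.

\medskip\noindent
\emph{The solver.} In round $k$, for query $x$ and task $i$, let $\theta\ge0$ solve
\begin{equation}\label{eq:theta}
\theta=\frac\eta{4L_F}\|\nabla F_i^k(x-\theta u_k)\|,\qquad\text{and put}\quad y=x-\theta u_k .
\end{equation}
The right-hand side is a contraction in $\theta$, so there is a unique solution. The solver returns $z_i(y)$ if this point is $\delta$-accurate, and $z_i(x)$ otherwise.

\medskip\noindent
\emph{Claim.} There is $\epsilon>0$, independent of $n$, $i$, $k$, $x$ and the draw of the $u_j$, with the following property. If
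\begin{equation}\label{eq:good}
|\ip ex|\le\epsilon\|x\|\qquad\text{for all }e\in\{u_k,\dots,u_{K+1},\ e'_{i,0},\dots,e'_{i,K}\},
\end{equation}
then $F_i$ and $F_i^k$ have the same value and gradient at $y$, and the solver returns $z_i(y)$.

\medskip
To prove the claim, let $w$ be the inner minimizer in $F_i^k(y)$. For some probability vector $\pi$,
\[
w=y-\lambda\sum_{j\le k}\pi_j\nabla p_{i,j},\qquad\nabla F_i^k(y)=\mu_Fy+\sigma o_i+\sum_{j\le k}\pi_j\nabla p_{i,j}.
\]
We will show that $p_{i,k}(w)\ge p_{i,j}(w)$ for all $j>k$.

The number $\Lambda=\sigma+\max_j\|\nabla p_{i,j}\|$ does not depend on $n$, $i$ or the draw. By \eqref{eq:theta},
\[
\|x\|\le\theta+\|y\|\le\theta+\frac{4L_F\theta/\eta+\Lambda}{\mu_F}.
\]
Write $\err$ for any quantity of absolute value at most $C_0\epsilon(1+\theta)$, where $C_0$ depends only on $\mu_F,L_F,\eta,\sigma,r,m,K$. Every inner product in \eqref{eq:good} is then $\err$.

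Let $\bar\pi\in[\pi_k,1]$ be the total weight of the indices $j\le k$ with $l(j)=l(k)$. We have
\[
\ip{u_k}w=-\theta+\lambda\pi_kM_k+\err,\qquad\ip{e'_{i,l(k)}}w=-\lambda\bar\pi\Gamma_k+\err.
\]
Also $\ip{u_j}w=\err$ for $j>k$, and $\ip{e'_{i,l}}w=\err$ for $l>l(k)$. Fix $j>k$ and consider $p_{i,k}(w)-p_{i,j}(w)$. The terms in $u_1,\dots,u_{k-1}$ cancel, and there are two cases.
\begin{itemize}
\item If $j\le K$ and $l(j)=l(k)$, the terms with $\Gamma$ cancel, and $c_k-c_j\ge\mu_Fr_k^2/m$.
\item Otherwise, the constant terms differ by at least $\mu_Fr_k^2/2$, by \eqref{eq:tails}. The terms with $\Gamma$ contribute at least $-\lambda\Gamma_k^2+\err=-\mu_Fr_k^2/4+\err$.
\end{itemize}
With $M'=M_k-\mu_Fb_k\in[\frac45M_k,M_k]$, both cases give
\begin{equation}\label{eq:gap}
p_{i,k}(w)-p_{i,j}(w)\ge\frac{\mu_Fr_k^2}{4m}+M'(\theta-\lambda\pi_kM_k)+\err .
\end{equation}
Each hypothesis of the lemma controls the negative term in \eqref{eq:gap}.
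\begin{itemize}
\item[(i)] Here $M'\lambda\pi_kM_k\le\lambda M_k^2=50m\mu_Fr_k^2/\kappa\le\mu_Fr_k^2/(8m)$.
\item[(ii)] Here $\eta\Gamma_k\ge16M_k$. The component of $\nabla F_i^k(y)$ along $e'_{i,l(k)}$ is $\bar\pi\Gamma_k+\err$. So \eqref{eq:theta} gives $\theta/2\ge\eta\pi_k\Gamma_k/(8L_F)+\err\ge\lambda\pi_kM_k+\err$.
\item[(iii)] Here $\eta\sigma\ge32M_k$, because $r_k\le r/2$. The component of $\nabla F_i^k(y)$ along $e'_{i,0}$ is at least $\sigma/2+\err$. So $\theta/2\ge\eta\sigma/(16L_F)+\err\ge\lambda M_k+\err$.
\end{itemize}
In all three cases,
\[
p_{i,k}(w)-p_{i,j}(w)\ge\frac{\mu_Fr_k^2}{8m}+\frac25M_k\theta-C_0\epsilon(1+\theta).
\]
For small enough $\epsilon$, this is positive for all $k\le K$ and all $\theta\ge0$.

The full maximum thus equals the truncated one at $w$, and it is at least as large everywhere. So $w$ also solves the inner problem in $F_i(y)$, and the values and gradients at $y$ agree. Now \eqref{eq:theta} gives $\theta\le\frac\eta{4L_F}(\|\nabla F_i(x)\|+L_F\theta)$. Since $\eta\le1$, we get $\theta\le\frac\eta{3L_F}\|\nabla F_i(x)\|$, and Lemma~\ref{lem:virtual}(b) completes the proof of the claim.

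\medskip\noindent
\emph{Coupling.} Consider an auxiliary run of the method, with the same random seed and batches. In its round $k$, we compute the answers \eqref{eq:answer} from $F_i^k$ at the point $y$ of \eqref{eq:theta}. In this run, the $k$-th query is independent of $u_k,\dots,u_{K+1}$ and of the $k$-th batch.

Given that query, each vector tested in \eqref{eq:good} for a sampled task is uniform over $n$ orthonormal vectors. By Markov's inequality, each test fails with probability at most $1/(n\epsilon^2)$. There are at most $K(K+1)(\tau+1)$ tests in the whole run. If none fails, the claim and induction on $k$ show that the auxiliary and the real run coincide.

Given $u_1,\dots,u_K$, the auxiliary output is independent of $u_{K+1}$. The $n$ remaining candidates for $\bar x$ are at mutual distance $\sqrt2r_K$. So this output is closer than $r_K/\sqrt2$ to $\bar x$ with probability at most $1/n$. For large $n$, the real run therefore has $\|\hat x-x^*\|^2\ge r_K^2/2$ with probability at least $1/2$. Hence $\mathcal E\ge r_K^2/4$.
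\end{proof}

We will use the following two-point argument twice. Suppose that two instances have solutions at distance at least $2\rho$, and that coupled runs on them return the same output with probability at least $1/2$. On that event the two squared errors sum to at least $2\rho^2$. Hence $\mathcal E\ge\rho^2/2$.

\begin{lemma}\label{lem:floor}
For an absolute constant $c>0$, we have $\mathcal E\ge c\min\{R^2,\ \eta^2\sigma^2/(\mu_FL_F)\}$.
\end{lemma}

\begin{proof}
Assume $\sigma>0$, and put $r=\min\{R,\ \eta\sigma/(4\sqrt{\mu_FL_F})\}$ and $J=\lceil\kappa\rceil$. Define
\[
\psi_\pm(s)=\frac{L_F}8s^2\pm\frac{L_Fr}{32}\,s\Bigl(1-\frac{s^2}{r^2}\Bigr)_+^2 .
\]
The second derivative of $s(1-s^2)^2$ is at most $8$ in absolute value on $[-1,1]$. So $\psi_\pm$ are convex and $(L_F/2)$-smooth. They have equal values and derivatives for $|s|\ge r$.

Let $n_0=2\tau K$ and $n=Jn_0$. In $\R^{n_0}$, put $o_i=e_i-\frac1{n_0}\sum_je_j$. For $x=(s,\xi)\in\R\times\R^{n_0}$, set
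\[
F_i^\pm(x)=\frac{\mu_F}2\|x\|^2+\mathbf 1_{\{i\le n_0\}}\Bigl(\psi_\pm(s)+\sigma\sqrt{J/2}\,\ip{o_i}\xi\Bigr).
\]
The derivative of $F^\pm$ in $s$ at zero is $\pm L_Fr/(32J)$, whose absolute value lies in $[\mu_Fr/64,\ \mu_Fr/32]$. The curvature of $F^\pm$ in $s$ lies in $[\mu_F,\ 3\mu_F/2]$. So the solutions are $(s_\pm,0)$, where $s_+$ and $s_-$ have opposite signs and $r/96\le|s_\pm|\le r$. Optimality gives $\psi_\pm'(s_\pm)=-J\mu_Fs_\pm$. Bounding the variance by the second moment of the task-dependent part, we get
\[
\sigma_*^2\le\frac{\psi_\pm'(s_\pm)^2}J+\frac{\sigma^2}2\le2\mu_FL_Fr^2+\frac{\sigma^2}2\le\sigma^2 .
\]

At any query, the vectors $\nabla_\xi F_i^\pm(x)$ with $i\le n_0$ are at mutual distance $\sigma\sqrt J$ and do not depend on the sign. At most one of them has norm below $\sigma\sqrt\kappa/2$; call that task exceptional. If $|s|<r$ and $i\le n_0$ is not exceptional, the solver obtains $y$ by moving $s$ to the nearer of $r$ and $-r$, with ties going to $r$. Lemma~\ref{lem:virtual}(b) allows this, because $r\le\frac\eta{2L_F}\cdot\frac{\sigma\sqrt\kappa}2$. In all other cases $y=x$.

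The answers are the same for both signs unless an exceptional task is sampled. This has probability at most $\tau K/n\le1/2$. The two-point argument gives $\mathcal E\ge(r/96)^2/2$.
\end{proof}

The last lemma uses only the exact solver. Bounds of this kind appear in \citet{ws21}. We include a proof because we need every task to be strongly convex.

\begin{lemma}\label{lem:sampling}
Let $N=\tau K$. Then $\mathcal E\ge\frac12\min\{R^2,\ \sigma^2/(2\mu_F^2N)\}$ and $\mathcal E\ge\frac18R^2e^{-17N/\kappa}$.
\end{lemma}

\begin{proof}
For the first bound, take $d=1$, $n=2N$, $r=\min\{R,\ \sigma/(\mu_F\sqrt n)\}$, and
\[
F_i^\pm(x)=\frac{\mu_F}2x^2\pm\mathbf 1_{\{i=1\}}n\mu_Frx.
\]
The solutions are $\mp r$, and $\sigma_*^2\le n\mu_F^2r^2\le\sigma^2$. With probability at least $1/2$, task $1$ is never sampled. The two-point argument applies.

For the second bound, take $n=N^2$. Draw $x^*$ uniformly from the sphere of radius $R$ in $\R^d$. Draw independent, uniformly random orthogonal projections $P_1,\dots,P_n$ of rank $\lfloor d/\kappa\rfloor$, and let
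\[
F_i(x)=\frac{\mu_F}2\|x-x^*\|^2+\frac{L_F}4\|P_i(x-x^*)\|^2 .
\]
Then $\sigma_*=0$. With probability at least $1/2$, no task is sampled twice. Condition on such a sequence of tasks and on the seed of the method. Below, $o(1)$ denotes convergence to zero in probability as $d\to\infty$ with $N$ fixed.

Process the queries and the $N$ returned gradients one at a time. Let $V$ be the span of those processed so far, and reveal to the method the projection $\Pi_Vx^*$ as well. This determines the function values, since $F_i(x)=\frac12\ip{\nabla F_i(x)}{x-x^*}$. We show by induction that, given all revealed data, the residual $e=x^*-\Pi_Vx^*$ is uniform on a sphere in $V^\perp$. We also track its norm.

\emph{Adding a query.} The query is determined by the revealed data. So adding it to $V$ reveals at most one fixed coordinate of $e$. This preserves uniformity and multiplies $\|e\|^2$ by $1-o(1)$.

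\emph{Adding a gradient.} Let $G=\nabla F_i(x)$, where $x\in V$. The projection $P_i$ has not been used before. So the conditional law of $(x^*,G)$ is invariant under all orthogonal maps that fix $V$ pointwise. Given also $G$ and $\ip G{x^*}$, the law of $x^*$ is invariant under those maps that fix $G$ as well. Uniformity is thus preserved.

For the norm, write $a=(x-x^*)/\|x-x^*\|$ and $p=\|P_ia\|^2=1/\kappa+o(1)$. Then $P_ia=pa+\sqrt{p(1-p)}\,\xi$, where $\xi$ is a uniform unit vector orthogonal to $a$. Therefore
\[
\frac G{\|x-x^*\|}=\Bigl(\frac{3\mu_F}2+o(1)\Bigr)a+\Bigl(\frac{\mu_F}2\sqrt{\kappa-1}+o(1)\Bigr)\xi .
\]
The projection of $\xi$ onto $V+\R e$ is $o(1)$, since this subspace has bounded dimension. It follows that
\[
\frac{|\ip Ge|}{\|\Pi_{V^\perp}G\|\,\|e\|}\le\frac3{\sqrt{\kappa-1}-3}+o(1).
\]
For $\kappa\ge400$, the constant on the right is strictly below $4/\sqrt\kappa$. So, with probability tending to one, adding $G$ multiplies $\|e\|^2$ by at least $1-16/\kappa$.

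Finally, treat the output as one more query, so that $\|\hat x-x^*\|\ge\|e\|$. For large $d$, with conditional probability at least $1/2$,
\[
\|\hat x-x^*\|^2\ge\tfrac12R^2(1-16/\kappa)^N\ge\tfrac12R^2e^{-17N/\kappa}.
\]
This proves the second bound.
\end{proof}

\paragraph{Combining the bounds.}
Apply Lemma~\ref{lem:chain} with $r=R$ and $m=\lfloor\max\{\sqrt\kappa/20,\ \eta^2\kappa/51200\}\rfloor$. Since $\kappa\ge400$, we have $m\ge1$, and $m$ is at least half of this maximum. Together with the second bound of Lemma~\ref{lem:sampling}, this gives
\[
\mathcal E\ge\frac{R^2}{16}\exp\Bigl(-\frac{CK}{\sqrt\kappa+\omega\kappa}\Bigr)
\]
for an absolute constant $C$. If $\sigma>0$, apply Lemma~\ref{lem:chain} again, with $m=K$ and $r=\min\{R,\ \eta\sigma/(80\mu_F\sqrt K)\}$. Hypothesis (iii) holds, so
\[
\mathcal E\ge\frac1{16}\min\Bigl\{R^2,\ \frac{\eta^2\sigma^2}{6400\mu_F^2K}\Bigr\}.
\]
Average these two inequalities with Lemma~\ref{lem:floor} and the first bound of Lemma~\ref{lem:sampling}. Since $\min\{R^2,\sum_ja_j\}\le\sum_j\min\{R^2,a_j\}$ for $a_j\ge0$, the theorem follows.\qed

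\end{document}
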